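# Optimal Last-Iterate Rates for General-Sum Games with Bandit Feedback, and the Price of Many Players

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a coarse correlated equilibrium of an unknown general-sum game from bandit feedback when every distribution that is played must itself be close to equilibrium. For $m$ players with $A$ actions each, known guarantees either grow exponentially with $m$ or decay only as $t^{-1/3}$. We give a polynomial-time algorithm whose equilibrium gap is $\tilde O(\min\{\sqrt{mA/t},(A/t)^{1/3}\})$ in every round $t$. For every fixed number of players, this is minimax optimal in both $A$ and $t$ up to logarithms. Such a rate was known only for two-player zero-sum games. We also prove that the cumulative gap over $T$ rounds is $\tilde\Omega(\min\{m^{1/4}\sqrt T,T^{2/3}\})$ in the worst case. Hence the rate $t^{-1/2}$ necessarily costs a polynomial factor in $m$, although the sample complexity of the same problem is logarithmic in $m$. The main tool is a variant of exponential weights whose entire joint trajectory is dominated by one measure of mass $\tilde O(m)$.

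## 1 Introduction

If each player in a game runs an adversarial bandit algorithm, the average of their joint play approaches the set of coarse correlated equilibria (CCE) at rate $\tilde O(\sqrt{A/t})$. The number of players enters only through a logarithm. This guarantee says nothing about the strategies in use, which may remain far from equilibrium forever. A mediator who makes recommendations to self-interested players needs more: following the recommendation should be nearly optimal in each round. The sum of the per-round equilibrium gaps is the usual regret of self-play [Bai and Jin, 2020, Liu et al., 2021].

For two-player zero-sum matrix games with observed actions, this problem was recently solved. Hait et al. [2026] obtained the last-iterate rate $t^{-1/2}$, and Zhang [2026] obtained the minimax rate $\tilde O(\sqrt{A/t})$. For general-sum games there are two standard approaches. Optimism estimates the whole payoff table and has regret $\tilde O(\sqrt{A^mT})$ [Liu et al., 2021]. Forced exploration with no-regret dynamics avoids the exponential factor but has regret $\tilde O(A^{1/3}T^{2/3})$. Even for two players, neither matches the single-agent lower bound $\Omega(\sqrt{AT})$. We ask whether the single-agent rate is attainable in general-sum games, and what additional players must cost.

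**Contributions**

- We prove that the regret is $\tilde\Omega(\min\{m^{1/4}\sqrt T,T^{2/3}\})$, even with two actions per player. In particular, an algorithm with polylogarithmic dependence on $m$ cannot improve on the exponent $2/3$.
- We give one algorithm with gap $\tilde O(\min\{\sqrt{mA/t},(A/t)^{1/3}\})$ in all rounds simultaneously. It is minimax optimal up to logarithms for fixed $m$, and also for fixed $A$ when $m\ge T^{2/3}$. Between these regimes we show only that the exponent of $m$ lies in $[1/4,1/2]$.
- We introduce long-memory exponential weights. This algorithm keeps the usual regret bound up to a logarithm, while its squared movement, summed over all time scales, is polylogarithmic on every loss sequence.

## 2 Preliminary

There are $m$ players, each with action set $[A]$, where $A\ge2$. Let $\mathcal A=[A]^m$. Each profile $a\in\mathcal A$ has an unknown reward distribution on $[0,1]^m$ with mean $(u_1(a),\dots,u_m(a))$. The rewards of different players may be dependent.

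In round $t$ the learner uses the history to choose a distribution $\pi_t$ on $\mathcal A$. It then observes a profile $a_t\sim\pi_t$ and a fresh reward vector $r_t$ from the distribution of $a_t$. Define
$$
g_{i,b}(\pi)=\mathbb E_{a\sim\pi}[u_i(b,a_{-i})-u_i(a)],\qquad 
\mathrm{Gap}(\pi)=\max\Big\{0,\max_{i\in[m],\,b\in[A]}g_{i,b}(\pi)\Big\}.
$$
The CCE are the distributions with gap zero. A *last-iterate* guarantee bounds $\mathrm{Gap}(\pi_t)$ for all $t$. It implies a bound on the *regret*
$$
\mathfrak R_T=\sum_{t=1}^T\mathrm{Gap}(\pi_t).
$$
We prove the upper bound for the last iterate and the lower bound for the regret, which is the stronger statement in each case.

**Notation** We write $x\lesssim y$ if $x\le Cy$ for a universal constant $C$. A tilde hides powers of $\log(mAT/\delta)$, where $\delta$ is the failure probability. The relative entropy is $\mathrm{KL}(p,q)$, and $H^2(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$. The point mass at $b$ is $e_b$. Squares of vectors are taken coordinatewise.

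## 3 Related work

**Table 1.** Bounds on the regret, without logarithmic factors.

| | Games | Regret | Holds for the last iterate |
|---|---|---|---|
| Hait et al. [2026] | two-player zero-sum | $\mathrm{poly}(A)\sqrt T$ | yes |
| Zhang [2026] | two-player zero-sum | $\sqrt{AT}$ | yes |
| Liu et al. [2021] | general-sum | $\sqrt{A^mT}$ | not claimed |
| Forced exploration | general-sum | $A^{1/3}T^{2/3}$ | yes |
| Upper bound (Theorem 2) | general-sum | $\min\{\sqrt{mAT},A^{1/3}T^{2/3}\}$ | yes |
| Lower bound (Theorem 1) | general-sum | $\sqrt{AT}+\min\{m^{1/4}\sqrt T,T^{2/3}\}$ | n/a |

**Regret of self-play** Bai and Jin [2020] asked whether the regret of self-play in zero-sum Markov games must scale with the product of the action counts. With many players, this product is called the curse of multiagents. It has been removed from the sample complexity [Jin et al., 2021, Song et al., 2022, Wang et al., 2023]. Those results do not charge for the equilibrium gaps of the policies that collect the data.

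**Last-iterate convergence** If players cannot see each other's actions, the rate $t^{-1/2}$ is unattainable even in zero-sum games [Fiegel et al., 2025]. Like Hait et al. [2026] and Zhang [2026], we assume that actions are observed. Like Liu et al. [2021], we use a central learner who may correlate the players. The template of playing an average of auxiliary no-regret iterates is not new; see Cai et al. [2025] and Zhang [2026]. The difficulty here is that an average of product distributions cannot be replaced by the product of its marginals. Estimation must therefore be controlled on all $A^m$ profiles.

**Techniques** Our estimator uses implicit exploration [Kocák et al., 2014, Neu, 2015]. Coverability, and its use in a potential argument, are due to Xie et al. [2023]. Negative movement terms in regret bounds are familiar from optimistic learning [Syrgkanis et al., 2015], where they can bound the squared distances between consecutive iterates [Anagnostides et al., 2022]. We need such a bound at all lags and under noisy feedback. Our lower bound is a chain construction in the tradition of Nemirovski [1994] and Arjevani et al. [2023]. A similar transition from $T^{2/3}$ to $\sqrt T$ occurs in sparse linear bandits [Hao et al., 2020].

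## 4 Can the number of players be ignored?

We construct a game in which an equilibrium must be discovered in stages, and in which learning about the next stage is expensive.

**Hard instance** Identify each action with a sign in $\{\pm1\}$, using both signs. Let $M$ be the largest power of two with $M\le m$. Only the first $M$ players matter, and the others receive constant rewards. Set
$$
k=\lceil20\log_2(2mT)\rceil,\quad 
K=\Big\lfloor\min\Big\{\frac{M}{10^4k^4},T^{2/3}\Big\}\Big\rfloor,\quad 
\omega=\frac1{k\sqrt{8K}},\quad 
\theta=\frac{K^{3/4}}{3\sqrt T}\le\frac13,
$$
and suppose that $K\ge1$. Choose orthogonal vectors $h_{s,j}\in\{\pm1\}^M$, for $s\in[K]$ and $j\in[k]$, from the rows of a Hadamard matrix. Each stage $s$ has a hidden key $\sigma_s\in\{\pm1\}^k$. For a profile $a\in\{\pm1\}^M$, let $z_{s,j}(a)=\langle h_{s,j},a\rangle/(M\omega)$, and let $\bar z_{s,j}(a)$ be its projection onto $[-2,2]$. Put
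$$
d_s(a)=\max_{j}|\sigma_{s,j}-\bar z_{s,j}(a)|,\qquad p_s(a)=\min\{1,e^{k(d_s(a)-1)}\}.
$$

When $a$ is played, nature scans the stages in order. On reaching stage $s$, it stops with probability $p_s(a)$. If it stops there, it draws $j$ uniformly from $[k]$ and a sign $\xi$ with mean $\theta(\sigma_{s,j}-\bar z_{s,j}(a))$. Player $i$ then receives
$$
r_i=\tfrac12\big(1+\xi\,a_i\,h_{s,j}(i)\big).
$$
If the scan never stops, all players receive $1/2$.

**Cost of information** Ignore logarithms. Learning one key takes about $\theta^{-2}$ visits to its stage, and each visit costs about $\theta$ in equilibrium gap. Learning all the keys therefore costs $K/\theta$. On the other hand, the gap is at least of order $\theta/\sqrt K$ while any key is unknown. Our choice of $\theta$ balances $K/\theta$ against $T\theta/\sqrt K$.

**Theorem 1 (Lower bound).** *Let $m\ge1$ and $T\ge A\ge2$. For every learner there is a game in which*
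$$
\mathbb E[\mathfrak R_T]\gtrsim\sqrt{AT}+\frac{\min\{m^{1/4}\sqrt T,\;T^{2/3}\}}{\log^3(mT)}.
$$

The proof is in Appendix A.1. Taking $m=T$ shows that a last-iterate bound of the form $\mathrm{polylog}(mt)\,t^{-\beta}$ must have $\beta\le1/3$.

## 5 Long-memory exponential weights with replay

### 5.1 Design principle

Suppose the players run no-regret algorithms in the background, producing product distributions $x_1,x_2,\dots$. The newest iterate $x_t$ is the one they need feedback about, but its gap may be large. The average of the iterates has a small gap. We would like to play the average and estimate the payoffs of $x_t$ by importance weighting. The variance of this estimate is governed by the first quantity below.

**Definition 1.** Let $n=2^L$ with $L\ge1$. The *coverability* and the *energy* of distributions $p_1,\dots,p_n$ on a finite set are
$$
\mathcal C(p_{1:n})=\sum_a\max_{t\le n}p_t(a),\qquad 
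\mathcal E(p_{1:n})=\sum_{l=0}^{L-1}2^{-l}\sum_{t=2^l+1}^nH^2(p_t,p_{t-2^l}).
$$

Coverability can multiply across players. Energy only adds across players, and we will see that it controls coverability. We therefore design a no-regret algorithm with small energy. It pulls each iterate toward earlier ones at every dyadic lag, which turns movement into negative regret. Once enough negative regret has accumulated, the algorithm spends it on a restart with half the learning rate.

Set
$$
\alpha_l=2^{-l-2}\quad(0\le l<L),\qquad \alpha_*=1-\sum_l\alpha_l>\tfrac12,\qquad B=(1+L/4)\log A.
$$

**Algorithm 1 (Long-memory exponential weights).** The inputs are $n=2^L$ and $\eta>0$. The rounds $1,\dots,n$ are divided into runs $\nu=0,1,\dots$, and run $\nu$ uses the rate $\eta_\nu=2^{-\nu}\eta$. When a run starts in round $\tau$, reset $y_s$ to the uniform distribution on $[A]$ for all integers $s\le\tau$. In each round $t$ of the run:

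1. Output $x_t(b)=e^{D_t}\,y_t(b)^{\alpha_*}\prod_{l<L}y_{t-2^l}(b)^{\alpha_l}$, where $D_t$ is chosen so that $x_t$ is a distribution.
2. Receive $\hat\ell_t\in[0,1/\eta]^A$ and set $y_{t+1}(b)\propto x_t(b)e^{-\eta_\nu\hat\ell_t(b)}$.
3. If $\sum_{s=\tau}^tD_s\ge2B$, start the next run in round $t+1$.

The learner runs one copy of Algorithm 1 for each player. Write
$$
\varepsilon_n=\min\big\{\sqrt{mA/n},\,(A/n)^{1/3}\big\}.
$$

**Algorithm 2 (Replay).** Initialize $\bar\pi$ to the uniform distribution on $\mathcal A$. For each phase $L=1,2,\dots$:

1. Set $n=2^L$, $\eta=1/(n\varepsilon_n)$ and $\rho=\min\{1,\varepsilon_n\}/2$. Start $m$ fresh copies of Algorithm 1.
2. In round $t=1,\dots,n$ of the phase, let $x_t^i$ be the output of copy $i$. Put $x_t=\bigotimes_ix_t^i$ and $x_t^{-i}=\bigotimes_{j\ne i}x_t^j$. Play
$$
\pi_t=\rho x_t+(1-\rho)\Big[\frac1n\sum_{s=1}^tx_s+\Big(1-\frac tn\Big)\bar\pi\Big].\tag{1}
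$$
Give copy $i$ the loss vector
$$
\hat\ell^i_t(b)=\frac{\mathbf 1\{a_{t,i}=b\}\,(1-r_{t,i})\,x_t^{-i}(a_{t,-i})}{\pi_t(a_t)+\eta\,x_t^{-i}(a_{t,-i})}\in[0,1/\eta].
$$
3. At the end of the phase, set $\bar\pi=\frac1n\sum_{s=1}^nx_s$.

### 5.2 Last-iterate bound

In the next two statements, rounds are counted from the start of the first phase.

**Theorem 2 (Upper bound).** *For every game and every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 2 satisfies for all $t\ge1$*
$$
\mathrm{Gap}(\pi_t)\lesssim\min\bigg\{\sqrt{\frac{mA}t},\Big(\frac At\Big)^{1/3}\bigg\}\log^4(2t)\log\frac{mAt}\delta .
$$

Summing over $t$ with $\delta=1/(2T)$ gives the regret bound.

**Corollary 1.** *Algorithm 2 has $\mathbb E[\mathfrak R_T]=\tilde O(\min\{\sqrt{mAT},A^{1/3}T^{2/3}\})$ for every $T$.*

**Table 2.** The minimax regret in three regimes, for $T\ge A$ and without logarithmic factors.

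| | $m$ fixed | $A$ fixed, $m\ge T^{2/3}$ | $A$ fixed, $m<T^{2/3}$ |
|---|---|---|---|
| Upper bound | $\sqrt{AT}$ | $T^{2/3}$ | $\min\{\sqrt{mT},T^{2/3}\}$ |
| Lower bound | $\sqrt{AT}$ | $T^{2/3}$ | $m^{1/4}\sqrt T$ |

**Remark 1.** The algorithm needs neither $T$ nor $\delta$. For fixed $m$, it keeps all players near equilibrium at the rate of a single $A$-armed bandit, although each player has $A^m$ unknown payoffs.

*Proof of Theorem 2.* Fix a phase of length $n=2^L$ and number its rounds $1,\dots,n$. The argument has three steps, whose lemmas are proved in Appendix A.

**Step 1: A regret bound for the auxiliary iterates** Define
$$
V_t^i=\sum_{a\in\mathcal A}\frac{x_t(a)\,x_t^{-i}(a_{-i})}{\pi_t(a)+\eta\,x_t^{-i}(a_{-i})},\qquad \iota=\log\frac{4mAL^2}\delta .
$$
The first lemma is deterministic, and the second transfers it to the true payoffs.

**Lemma 1.** *For all losses in $[0,1/\eta]^A$, all $b\in[A]$ and all $t\le n$, Algorithm 1 satisfies*
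$$
\sum_{s\le t}\langle x_s-e_b,\hat\ell_s\rangle\le\frac B\eta+\frac\eta2\sum_{s\le t}\langle x_s,\hat\ell_s^2\rangle .
$$

**Lemma 2.** *With probability at least $1-\delta/(2L^2)$, for all $i$, $b$ and $t\le n$,*
$$
\sum_{s\le t}g_{i,b}(x_s)\le\frac{B+2\iota}\eta+2\eta\sum_{s\le n}V_s^i .
$$

**Step 2: Bounding the coverability**

**Lemma 3.** *For all losses in $[0,1/\eta]^A$, the outputs of Algorithm 1 have energy at most $100L^2\log(2A)$.*

**Lemma 4.** *Every sequence of $n=2^L$ distributions satisfies $\mathcal C(p_{1:n})\le2+\frac L2\mathcal E(p_{1:n})$.*

Since $H^2$ is subadditive over product distributions, these lemmas give, on every sample path,
$$
\mathcal C(x^{-i}_{1:n})\le2+50(m-1)L^3\log(2A)\le50mL^3\log(2A).\tag{2}
$$

**Step 3: Bounding the variance**

**Lemma 5.** *If $\varepsilon_n\le1$, then on every sample path*
$$
\sum_{t\le n}V_t^i\le nA\min\big\{2L\,\mathcal C(x_{1:n}^{-i}),\,1/\rho\big\}.
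$$

Suppose that $\varepsilon_n\le1$. If $\varepsilon_n^2=mA/n$, use the first term of the minimum together with (2). Otherwise $\varepsilon_n^3=A/n$, and we use the second term. In both cases
$$
\sum_tV_t^i\le100L^4\log(2A)\,n^2\varepsilon_n^2.
$$
Since $B\le2L\iota$ and $\log(2A)\le\iota$, Lemma 2 gives
$$
\frac1n\sum_{s\le t}g_{i,b}(x_s)\le\Gamma_L:=204L^4\iota\,\varepsilon_n\qquad\text{for all }i,\ b,\ t\le n.\tag{3}
$$
If $\varepsilon_n>1$, then (3) is trivial. Since $\sum_L1/(2L^2)<1$, with probability at least $1-\delta$ inequality (3) holds in all phases.

On this event, the distribution $\bar\pi$ used in phase $L$ has gap at most $\Gamma_{L-1}$, where $\Gamma_0=1$. Each $g_{i,b}$ is linear, so (1) and (3) give
$$
\mathrm{Gap}(\pi_t)\le\rho+\Gamma_L+\Gamma_{L-1}
$$
throughout phase $L$. This phase occupies the overall rounds $n-1,\dots,2n-2$. The theorem follows because $\varepsilon_n$ is decreasing, $\varepsilon_{n/2}\le\sqrt2\,\varepsilon_n$ and $\varepsilon_2\ge1$. ∎

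## 6 Computational methods

No table of size $A^m$ is needed. In overall round $t$, the distribution (1) is a mixture of $O(t)$ stored product distributions. To sample from it, draw one component and let the players sample independently. The estimator needs $\pi_t$ only at the realized profile, which takes $O(mt)$ arithmetic operations. The copies of Algorithm 1 take $O(mA\log(2t))$ further operations.

Copy $i$ uses no rewards other than those of player $i$. The players can therefore run the algorithm themselves if they observe the profile, publish their vectors $x_t^i$, and share a source of randomness.

## 7 Conclusion

For any fixed number of players, the minimax last-iterate rate for CCE in general-sum games is $\tilde\Theta(\sqrt{A/t})$. When the number of players grows, the rate $t^{-1/2}$ costs a factor between $m^{1/4}$ and $m^{1/2}$, and without a polynomial factor the best rate is $t^{-1/3}$. We leave open the exact exponent of $m$, and the optimal dependence on $A$ for correlated equilibria.

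## A Proofs

### A.1 Proof of Theorem 1

It suffices to prove each of the two terms separately. For the first, let player 1 face an $A$-armed bandit and give the other players constant rewards. Then $\mathbb E[\mathfrak R_T]$ is the expected bandit regret, and Lemma 8 applies. If $K=0$, then $m^{1/4}\lesssim k$ and the first term dominates the second.

So assume that $K\ge1$. Then $m\ge10^4$ and $k\ge300$. Use the game of Section 4 with independent uniform keys. We lower bound the regret averaged over the keys, even when the learner is told $(s,j,\xi)$ after each round.

Say that $a$ *opens* stage $s$ if $d_s(a)<1$. This requires $\operatorname{sign}z_{s,j}(a)=\sigma_{s,j}$ for every $j$. If $a$ does not open $s$, then $p_s(a)=1$. Define
$$
Q_s(a)=\prod_{s'<s}(1-p_{s'}(a)),\qquad P_s=Q_sp_s,\qquad \phi_{s,j}=\frac\theta kP_s\,(\sigma_{s,j}-\bar z_{s,j}).
$$
Thus $Q_s$ is the probability of reaching stage $s$, and $P_s$ is the probability of stopping there. The mean rewards are
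$$
u_i(a)=\tfrac12\big(1+a_if_i(a)\big),\qquad f_i(a)=\sum_{s,j}\phi_{s,j}(a)h_{s,j}(i).
$$

**Step 1: One player has little influence** Let $a$ and $a'$ differ in one coordinate. Then each $\bar z_{s,j}$ and each $d_s$ changes by at most $\zeta=2/(M\omega)$. Since $k\zeta\le1$,
$$
|p_s(a')-p_s(a)|\le(e^{k\zeta}-1)p_s(a)\le2k\zeta\,p_s(a).
$$
Couple the two scans using one uniform random variable per stage. They disagree with probability at most $\sum_sQ_s(a)\cdot2k\zeta p_s(a)\le2k\zeta$. Hence $\sum_s|P_s(a')-P_s(a)|\le4k\zeta$. Using $|\sigma_{s,j}-\bar z_{s,j}|\le3$, we obtain
$$
|f_i(a')-f_i(a)|\le\|\phi(a')-\phi(a)\|_1\le\theta\zeta+12\theta k\zeta\le\frac{26\theta k}{M\omega}\le\gamma,\qquad \gamma:=\frac{\theta\omega}{16k}.\tag{4}
$$
The last inequality is equivalent to $M\ge3328k^4K$, which holds by the choice of $K$.

Fix $v\in[-1,1]^M$, and let player $i$ deviate to an independent sign $b$ with mean $v_i$. By (4),
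$$
2\big(u_i(b,a_{-i})-u_i(a)\big)\ge(b-a_i)f_i(a)-\gamma .
$$
Averaging over $b$, over the players and over $a\sim\pi$ gives
$$
2\,\mathrm{Gap}(\pi)\ge\mathbb E_{a\sim\pi}\Big[\sum_{s,j}\phi_{s,j}(a)\frac{\langle h_{s,j},v-a\rangle}M\Big]-\gamma.\tag{5}
$$

**Step 2: An unknown key forces a gap** Let $v^*=\omega\sum_{s,j}\sigma_{s,j}h_{s,j}$ and $\mathcal G=\{\|v^*\|_\infty\le1/2\}$. Each coordinate of $v^*$ is a Rademacher sum with variance $1/(8k)$. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le2me^{-k}$.

For $\sigma=\pm1$ and any $z$ with projection $\bar z$, we have $(\sigma-\bar z)(\sigma-z)\ge(\sigma-\bar z)^2$. By orthogonality,
$$
\sum_{s,j}\phi_{s,j}(a)\frac{\langle h_{s,j},v^*-a\rangle}M
=\omega\sum_{s,j}\phi_{s,j}(a)\big(\sigma_{s,j}-z_{s,j}(a)\big)
\ge\frac{\theta\omega}k\sum_sP_s(a)d_s(a)^2.\tag{6}
$$
If $a$ fails to open some stage, the scan stops surely. The probability that it stops at a stage with $d_s(a)<1/2$ is at most $Ke^{-k/2}\le1/4$. For such $a$, the right side of (6) is at least $3\gamma$. For all other $a$ it is nonnegative.

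For a distribution $\pi$ and a stage $s$, define
$$
o_s(\pi)=\pi(a\text{ opens }s),\qquad q_s(\pi)=\mathbb E_\pi[Q_s],\qquad 
\hat\sigma_{s,j}(\pi)=\operatorname{sign}\mathbb E_\pi[Q_s\bar z_{s,j}],
$$
with $\operatorname{sign}0=1$. The vector $\hat\sigma_s(\pi)$ depends only on $\pi$ and on the keys of earlier stages. If $\hat\sigma_s(\pi)\ne\sigma_s$, then some $j$ has $\sigma_{s,j}\mathbb E_\pi[Q_s\bar z_{s,j}]\le0$. Since $P_s(a)=Q_s(a)$ unless $a$ opens $s$, this $j$ satisfies
$$
\sigma_{s,j}\,\mathbb E_\pi[\phi_{s,j}]\ge\frac\theta k\big(q_s(\pi)-3o_s(\pi)\big).
$$
On $\mathcal G$ we may apply (5) with $v=v^*+\sigma_{s,j}h_{s,j}/2$. This gives
$$
2\,\mathrm{Gap}(\pi)\ge3\gamma(1-o_s(\pi))+\frac\theta{2k}\big(q_s(\pi)-3o_s(\pi)\big)-\gamma.
$$
Hence, on $\mathcal G$,
$$
\hat\sigma_s(\pi)\ne\sigma_s\quad\Longrightarrow\quad \mathrm{Gap}(\pi)\ge\gamma+\frac\theta{4k}q_s(\pi)-o_s(\pi).\tag{7}
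$$

**Step 3: Keys cannot be guessed early** Let $n_0=\lfloor\theta^{-2}\rfloor$. Let $N_s(t)$ be the number of rounds before $t$ in which the scan stopped at $s$. Let $\mathcal B_s$ be the event that, for some $t\le T$ with $N_s(t)<n_0$, either $a_t$ opens $s$ or $\hat\sigma_s(\pi_t)=\sigma_s$.

Consider a modified experiment $\mathbb P_0$ in which $p_s\equiv1$ and the sign $\xi$ at stage $s$ has mean $-\theta\bar z_{s,j}(a)$. Under $\mathbb P_0$, the key $\sigma_s$ is independent of the interaction and the other keys. On $\mathcal B_s$, one of $2T$ guesses of this key is correct. Therefore $\mathbb P_0(\mathcal B_s)\le2T2^{-k}$.

Stop both experiments at the first round $t$ in which $N_s(t)\ge n_0$ or $a_t$ opens $s$, just before that round's feedback. If there is no such round, stop after round $T$. The keys and the stopped interaction determine $\mathcal B_s$. Before stopping, $p_s(a_t)=1$ in both experiments. So they differ only in the law of $\xi$ in at most $n_0$ rounds.

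Let $W$ be the likelihood ratio of the stopped experiments. Each of its at most $n_0$ nontrivial factors has conditional second moment
$$
1+\frac{\theta^2}{1-\theta^2\bar z_{s,j}(a_t)^2}\le1+2\theta^2
$$
under $\mathbb P_0$. Thus $\mathbb E_0[W^2]\le(1+2\theta^2)^{n_0}\le e^2$. By Cauchy–Schwarz,
$$
\mathbb P(\mathcal B_s)=\mathbb E_0[W\mathbf 1_{\mathcal B_s}]\le e\sqrt{2T2^{-k}}.
$$
Let $\mathcal B=\mathcal G^c\cup\bigcup_s\mathcal B_s$. Since $K\le T$, $2mT\le2^{k/20}$ and $k\ge300$,
$$
2T\,\mathbb P(\mathcal B)\le10\cdot2^{-3k/8}\le\frac1{1000k^2}.\tag{8}
$$

**Step 4: Summing the gaps** Call round $t$ *active* if $N_s(t)<n_0$ for some $s$, and let $s_t$ be the smallest such stage. Since $\gamma+\theta/(4k)\le1$, inequality (7) shows that every active round satisfies
$$
\mathrm{Gap}(\pi_t)\ge\gamma+\frac\theta{4k}q_{s_t}(\pi_t)-o_{s_t}(\pi_t)-\mathbf 1_{\mathcal B}.
$$
Given the keys, the history and $\pi_t$, the number $o_{s_t}(\pi_t)$ is the probability that $a_t$ opens $s_t$. That event implies $\mathcal B$. Similarly, $q_{s_t}(\pi_t)$ is at least the conditional probability that the scan stops at $s_t$.

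Let $U$ be the number of active rounds, and let $Z$ be the number of active rounds in which the scan stops at $s_t$. Taking expectations,
$$
\mathbb E[\mathfrak R_T]\ge\mathbb E\Big[\gamma U+\frac\theta{4k}Z\Big]-2T\,\mathbb P(\mathcal B).
$$
Outside $\mathcal B$, the scan never passes $s_t$ in an active round. So the first $n_0$ stops at every stage are all counted in $Z$. Hence either $U=T$ or $Z\ge Kn_0$. As $n_0\ge1/(2\theta^2)$, outside $\mathcal B$ we have
$$
\gamma U+\frac\theta{4k}Z\ge\min\Big\{\frac{\theta\omega T}{16k},\frac K{8k\theta}\Big\}\ge\frac{K^{1/4}\sqrt T}{136k^2}.
$$
By (8), $\mathbb E[\mathfrak R_T]\gtrsim K^{1/4}\sqrt T/k^2$. Some fixed choice of keys attains at least this average. Finally, $K^{1/4}\gtrsim\min\{m^{1/4}/k,\,T^{1/6}\}$ and $k\lesssim\log(mT)$. ∎

### A.2 Proof of Lemma 1

Consider run $\nu$, starting in round $\tau$. Taking logarithms in the definition of $x_s$ shows that, for every distribution $p$,
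$$
\mathrm{KL}(p,x_s)+D_s=\alpha_*\mathrm{KL}(p,y_s)+\sum_l\alpha_l\,\mathrm{KL}(p,y_{s-2^l}).\tag{9}
$$
The choice $p=x_s$ shows that $D_s\ge0$. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$ and $\log(1+z)\le z$, the update of $y$ gives
$$
\eta_\nu\langle x_s-e_b,\hat\ell_s\rangle\le\mathrm{KL}(e_b,x_s)-\mathrm{KL}(e_b,y_{s+1})+\frac{\eta_\nu^2}2\langle x_s,\hat\ell_s^2\rangle.\tag{10}
$$

Put $\kappa_s=\mathrm{KL}(e_b,y_s)$. These numbers are nonnegative and equal $\log A$ for $s\le\tau$. For any lag $j\ge0$ and any round $t$ of the run,
$$
\sum_{s=\tau}^t(\kappa_{s-j}-\kappa_{s+1})=\sum_{s=\tau-j}^{\tau}\kappa_s-\sum_{s=t-j+1}^{t+1}\kappa_s\le(j+1)\log A .
$$
Also $\alpha_*+\sum_l\alpha_l(2^l+1)=1+L/4$. Substituting (9) with $p=e_b$ into (10) and summing, we get
$$
\sum_{s=\tau}^t\langle x_s-e_b,\hat\ell_s\rangle\le\frac{B-\sum_{s=\tau}^tD_s}{\eta_\nu}+\frac\eta2\sum_{s=\tau}^t\langle x_s,\hat\ell_s^2\rangle .
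$$
The first term on the right is always at most $2^\nu B/\eta$. For a completed run it is at most $-2^\nu B/\eta$. If round $t$ belongs to run $\nu$, these terms sum over the runs to at most
$$
\frac B\eta\Big(2^\nu-\sum_{\mu<\nu}2^\mu\Big)=\frac B\eta .
$$
∎

### A.3 Proof of Lemma 2

Fix a player $i$, and drop the superscript $i$ from $\hat\ell_t^i$ and $V_t^i$. Let
$$
\ell_t(b)=1-\mathbb E_{a_{-i}\sim x_t^{-i}}[u_i(b,a_{-i})],
$$
so that $g_{i,b}(x_t)=\langle x_t^i,\ell_t\rangle-\ell_t(b)$. Write $\mathbb E_t$ for expectation given the history before round $t$. This history determines $x_t$, $\pi_t$, $\ell_t$ and $V_t$, and $\pi_t$ has full support.

*The comparator.* Define
$$
Y=\frac{\eta\,\mathbf 1\{a_{t,i}=b\}(1-r_{t,i})\,x_t^{-i}(a_{t,-i})}{\pi_t(a_t)}.
$$
Then $\mathbb E_t[Y]=\eta\ell_t(b)$ and $\eta\hat\ell_t(b)\le Y/(1+Y)\le\log(1+Y)$. Therefore
$$
\mathbb E_t\exp\big(\eta\hat\ell_t(b)-\eta\ell_t(b)\big)\le1.\tag{11}
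$$

*The player.* Let $X_t=\langle x_t^i,\hat\ell_t\rangle$ and $S_t=\langle x_t^i,\hat\ell_t^2\rangle$. Direct calculation gives
$$
\mathbb E_t[X_t]=\sum_a\frac{x_t(a)(1-u_i(a))\,\pi_t(a)}{\pi_t(a)+\eta x_t^{-i}(a_{-i})}\ge\langle x_t^i,\ell_t\rangle-\eta V_t
$$
and
$$
\mathbb E_t[S_t]\le\sum_a\frac{\pi_t(a)\,x_t(a)\,x_t^{-i}(a_{-i})}{(\pi_t(a)+\eta x_t^{-i}(a_{-i}))^2}\le V_t .
$$
Put $X_t'=X_t-\eta S_t/2$. Since $\eta\hat\ell_t\le1$, we have $0\le X_t'\le X_t$. Jensen's inequality gives $X_t^2\le S_t$. Hence
$$
\mathbb E_t[e^{-\eta X_t'}]\le1-\eta\,\mathbb E_t[X_t']+\frac{\eta^2}2V_t\le\exp\big(-\eta\langle x_t^i,\ell_t\rangle+2\eta^2V_t\big).\tag{12}
$$

Apply Lemma 7 to (11) for every pair $(i,b)$, and to (12) for every $i$. The total failure probability is at most $m(A+1)e^{-\iota}\le\delta/(2L^2)$. Otherwise, for all $t\le n$,
$$
\sum_{s\le t}\hat\ell_s(b)\le\sum_{s\le t}\ell_s(b)+\frac\iota\eta,\qquad 
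\sum_{s\le t}\langle x_s^i,\ell_s\rangle\le\sum_{s\le t}X_s'+2\eta\sum_{s\le t}V_s+\frac\iota\eta .
$$
Lemma 1 states that $\sum_{s\le t}X_s'\le\sum_{s\le t}\hat\ell_s(b)+B/\eta$. Adding the three inequalities proves the claim. ∎

### A.4 Proof of Lemma 3

*The number of runs.* Let $\operatorname{osc}(f)=\max f-\min f$. This is a seminorm that vanishes on constants. In run $\nu$ we have $\eta_\nu\hat\ell_t\in[0,2^{-\nu}]^A$. Up to an additive constant, $\log x_t$ is a convex combination of vectors $\log y_s$ with $s\le t$. By induction, $\operatorname{osc}(\log y_t)\le(t-\tau)2^{-\nu}$ for $t\ge\tau$.

For the uniform distribution $p$, we have $\mathrm{KL}(p,y)\le\operatorname{osc}(\log y)$. So (9) gives $D_t\le n2^{-\nu}$. In run $\nu=2L$, the $D_t$ therefore sum to at most $n^24^{-L}=1<2B$, and no restart occurs. There are at most $2L$ restarts in all.

*Pairs within a run.* Define
$$
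E_t=\alpha_*H^2(x_t,y_t)+\sum_l\alpha_lH^2(x_t,y_{t-2^l}).
$$
Lemma 6 and (9) with $p=x_t$ give $E_t\le\min\{2,D_t\}$. By the restart rule, the $E_t$ sum to at most $2B+2$ over any run. If $t$ and $s=t-2^l$ lie in the same run, then
$$
H^2(x_t,x_s)\le2H^2(x_t,y_s)+2H^2(x_s,y_s).
$$
Multiply by $\alpha_l$ and sum over all such pairs in the run. Since $\sum_l\alpha_l\le\alpha_*$, the result is at most $2\sum_tE_t$. As $2^{-l}=4\alpha_l$, each run contributes at most $16(B+1)$ to the energy.

*Pairs across runs.* A restart separates at most $2^l$ pairs at lag $2^l$, and each pair contributes at most $2\cdot2^{-l}$. So each restart contributes at most $2L$.

Since $B+1\le2L\log(2A)$, the energy is at most
$$
16(2L+1)(B+1)+4L^2\le100L^2\log(2A).
$$
∎

### A.5 Proof of Lemma 4

We use dyadic chaining, as in the Rademacher–Menshov inequality. Fix $a$, and put
$$
f_t=\sqrt{p_t(a)},\qquad \Delta_l(a)=2^{-l}\sum_{s>2^l}(f_s-f_{s-2^l})^2 .
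$$
For a given $t$, let $F_l$ be the average of $f$ over the dyadic block of length $2^l$ that contains $t$. Then $F_0=f_t$, and $F_L^2\le\frac1n\sum_sp_s(a)$ by Jensen's inequality.

Let $I$ be the right half of the dyadic block of length $2^{l+1}$ that contains $t$. Then
$$
|F_l-F_{l+1}|=\frac12\Big|2^{-l}\sum_{s\in I}(f_s-f_{s-2^l})\Big|\le\frac12\sqrt{\Delta_l(a)} .
$$
Summing over $l$ and applying Cauchy–Schwarz,
$$
\max_tp_t(a)\le\frac2n\sum_sp_s(a)+\frac L2\sum_{l<L}\Delta_l(a).
$$
The lemma follows by summing over $a$. ∎

### A.6 Proof of Lemma 5

Since $\pi_t\ge\rho x_t$, we have $V_t^i\le\rho^{-1}\sum_ax_t^{-i}(a_{-i})=A/\rho$. This proves the second bound.

For the first bound, fix $a$, and put $\mu=\max_tx_t^{-i}(a_{-i})$ and $G_t=\sum_{s\le t}x_s(a)$. By (1), $\pi_t(a)\ge G_t/(2n)$. The map $z\mapsto z/(\pi_t(a)+\eta z)$ is increasing, so
$$
\sum_{t\le n}\frac{x_t(a)\,x_t^{-i}(a_{-i})}{\pi_t(a)+\eta x_t^{-i}(a_{-i})}
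\le2n\mu\sum_{t\le n}\frac{G_t-G_{t-1}}{G_t+2n\eta\mu}
\le2n\mu\log\Big(1+\frac{G_n}{2n\eta\mu}\Big).
$$
We have $G_n\le n\mu$ and $1/\eta=n\varepsilon_n\le n$. The logarithm is therefore at most $\log(1+n/2)\le L$. Finally, the sum of $\mu$ over $a\in\mathcal A$ equals $A\,\mathcal C(x_{1:n}^{-i})$. ∎

## B Supporting lemmas

The following facts are standard.

**Lemma 6 (Hellinger distance).** *For all distributions, $H^2(p,q)\le\min\{2,\mathrm{KL}(p,q)\}$ and $H^2(\bigotimes_ip_i,\bigotimes_iq_i)\le\sum_iH^2(p_i,q_i)$.*

**Lemma 7 (Ville's inequality).** *Let $(Z_t)$ be an adapted sequence such that the conditional expectation of $e^{Z_t}$ given the past is at most $1$. Then $\mathbb P(\exists t:\sum_{s\le t}Z_s\ge\iota)\le e^{-\iota}$ for every $\iota>0$.*

**Lemma 8 (Auer et al., 2002, Theorem 5.1 and its proof).** *For $T\ge A\ge2$, every algorithm has expected regret $\gtrsim\sqrt{AT}$ on some $A$-armed Bernoulli bandit.*
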